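# Stable representations of the induced set in multiobjective bilevel optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** By a theorem of Eichfelder, the induced set of a bilevel problem with $m$ lower level objectives and $n$ upper level variables is the set of minimal points of a problem with $m+n$ objectives. The ordering cone of that problem has empty interior. In this work we give descriptions in the componentwise ordering which also reproduce the weakly minimal points of the lower level and are therefore stable under sampling. We assume a compact feasible set, continuous objectives, and a known modulus of continuity for the dependence of the lower level on its parameter. For a componentwise ordered lower level and a Lipschitz modulus, $m+n$ objectives yield the induced set and, at interior parameters, the weakly minimal points; $m(n+1)$ objectives cover all parameters. For every other modulus the corresponding numbers are $2m+n$ and $m(n+2)$. All four numbers are optimal among continuous formulas in the lower level objective values and the parameter that are valid for all problems with the given modulus.

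**Keywords** Multicriteria optimization · Bilevel optimization · Induced set · Weak minimality · Number of objectives

**Mathematics Subject Classification** 90C29 · 90C31 · 90C26

## 1 Introduction

Bilevel problems model decisions taken in two stages (see Dempe [2] and, for several objectives, the survey [5]). The upper level fixes a variable $y\in\mathbb R^n$, and the lower level answers with a minimal solution $x$ of a problem with objective $f(x,y)\in\mathbb R^m$. The resulting pairs $(x,y)$ form the induced set. As this set is given only implicitly, several authors have described it by a single multiobjective problem without parameters.

Fülöp [8] did so for linear problems by appending linear objectives which make points with different $y$ incomparable; see also Glackin et al. [9] and Pieume et al. [16]. This device does not depend on linearity and leads to $m+n+1$ componentwise ordered objectives. Eichfelder [4, Theorem 4.1] showed for arbitrary problems that the $m+n$ objectives $(f,y)$ suffice if they are ordered by $K\times\{0_n\}$, where $K$ is the ordering cone of the lower level. Löhne [14] likewise saves one objective in the linear case by changing the cone. More general reductions and order relations are studied in [7,11,18], a value function description is given in [13], and low-dimensional scores that retain a given Pareto set are discussed in [3].

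The descriptions of Fülöp and Eichfelder are both degenerate. In a sample of feasible points with distinct values of $y$, every point is minimal, however poor it is for the lower level. In Fülöp's problem every feasible point is weakly minimal, and Eichfelder's cone has no interior. This matters because approximate solutions, and scalarizations such as that of Pascoletti and Serafini [15], in general lead only to weakly minimal points. The algorithm in [4] avoids the difficulty by solving the lower level for fixed values of $y$.

We remove this degeneracy under the continuity and compactness assumptions of the convergence theorem in [4], using only a modulus of continuity of the lower level. Our new objectives are again continuous functions of $(f,y)$. Their minimal points form the induced set, and their weakly minimal points are those of the lower level.

For $K=\mathbb R^m_+$ and a Lipschitz modulus, $m+n$ componentwise ordered objectives achieve this, except possibly for weakly minimal points at boundary parameters. This is Eichfelder's number, and one less than Fülöp's. For every other modulus, however slowly it tends to zero, $2m+n$ objectives do the same. To include the boundary one needs $m(n+1)$ and $m(n+2)$ objectives, respectively. We prove that these numbers are optimal for formulas valid for all problems with the given modulus. We also treat polyhedral cones $K$ with interior points, and show that no such componentwise formula exists for other cones with interior points.

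The Lipschitz constructions use the idea of exact penalization [1, Proposition 2.4.3]; monotonicity in the parameter was exploited for bilevel problems by Tuy et al. [20]. Our category argument with staircase functions is in the spirit of Kahane's proof of Kolmogorov's superposition theorem [12]. One lower bound uses a perturbed minimizer, as in Ekeland's principle [6].

Sections 2 and 3 provide the notation. In Sect. 4 we construct the representations and prove their optimality. In Sect. 5 we derive a convergence theorem for a sampling method, and Sect. 6 contains two examples.

## 2 Basic notions of multiobjective optimization

An *ordering cone* is a closed pointed convex cone $C\subset\mathbb R^d$. It is *solid* if $\operatorname{int}C\ne\emptyset$. We write $w'\le_C w$ for $w-w'\in C$ and $w'<_Cw$ for $w-w'\in\operatorname{int}C$. The subscript is omitted for the componentwise ordering $C=\mathbb R^d_+$.

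Let $g\colon X\to\mathbb R^d$. A point $u'\in X$ *dominates* $u\in X$ if $g(u')\le_Cg(u)$ and $g(u')\ne g(u)$. The undominated points are called *minimal* and form the set $\mathcal M(g(X),C)$. For solid $C$, the point $u$ is *weakly minimal* if no $u'\in X$ satisfies $g(u')<_Cg(u)$. These points form the set $\mathcal M^w(g(X),C)$.

We will use the following description of the boundary of a cone.

**Lemma 2.1** *Let $K\subset\mathbb R^m$ be a solid ordering cone and $e\in\operatorname{int}K$. Let $p$ be the number of facets if $K$ is polyhedral, and any positive integer otherwise. Then there are linear functions $\ell_1,\dots,\ell_p$, nonnegative on $K$, and points $k_1,\dots,k_p\in K$ with*
$$\ell_i(e)=1,\qquad \ell_i(k_i)=0,\qquad k_i+k_j\in\operatorname{int}K\quad(i\ne j).$$
*In the polyhedral case, moreover, $K=\{z\mid \ell_i(z)\ge0,\ i=1,\dots,p\}$.*

*Proof* A hyperplane is tangent to $K$ if it is the only supporting hyperplane at some boundary point. A closed convex set with interior points is the intersection of its tangent half-spaces [17, Theorem 18.8]. Hence a nonpolyhedral cone has infinitely many tangent hyperplanes, while those of a polyhedral cone belong to its facets. Choose $p$ of them, $\{\ell_i=0\}$ with $\ell_i(e)=1$, and points of tangency $k_i$. A hyperplane supporting $K$ at $k_i+k_j$ would support it at both $k_i$ and $k_j$, which is impossible for $i\ne j$. □

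We also need invariance of domain [10, Theorem 2B.3]. A continuous injective map from a nonempty open subset of $\mathbb R^N$ to $\mathbb R^d$ exists only for $d\ge N$, and for $d=N$ it is a homeomorphism onto an open set.

## 3 Basic notions of bilevel optimization

In this section we introduce the problem class and the representations to be studied. We fix $m,n\ge1$, a solid ordering cone $K\subset\mathbb R^m$ and $e\in\operatorname{int}K$. On $\mathbb R^n$ we use the norm $\|y\|=\sum_j|y_j|$, and $\mathbf 1$ is the vector of ones.

Let $G\subset\mathbb R^q\times\mathbb R^n$, $\tilde G\subset\mathbb R^n$ and $f\colon G\to\mathbb R^m$. For $y\in\tilde G$ the lower level minimizes $f(\cdot,y)$ with respect to $K$ on the set $G(y)=\{x\mid(x,y)\in G\}$, which is assumed nonempty. Let $\Psi(y)$ and $\Psi^w(y)$ be its sets of minimal and weakly minimal points, and put
$$X=\{(x,y)\in G\mid y\in\tilde G\},\qquad \hat f(x,y)=(f(x,y),y),$$
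$$\Omega=\{(x,y)\in X\mid x\in\Psi(y)\},\qquad \Omega^w=\{(x,y)\in X\mid x\in\Psi^w(y)\}.$$
The optimistic bilevel problem is to minimize a function $F$ on the induced set $\Omega$ with respect to an ordering cone $K^2$. Eichfelder's theorem states that
$$\Omega=\mathcal M(\hat f(X),K\times\{0_n\}).\tag{3.1}$$

A *modulus* is a continuous, concave, strictly increasing function $\omega\colon\mathbb R_+\to\mathbb R_+$ with $\omega(0)=0$. The quotient $\omega(s)/s$ is nonincreasing, and we set
$$L_\omega=\lim_{s\downarrow0}\omega(s)/s\in(0,\infty].$$
The modulus is *Lipschitz* if $L_\omega<\infty$.

We fix nonempty bounded open convex sets $B\subset\mathbb R^m$ and $Y\subset\mathbb R^n$. The class $\mathcal P(\omega)$ consists of the problems for which $X$ is nonempty and compact, $f$ is continuous, $\hat f(X)\subset B\times Y$, and
$$f(G(y'),y')+\omega(\|y-y'\|)\,e\subset f(G(y),y)+K\qquad\text{for all }y,y'\in\tilde G.\tag{3.2}$$

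Suppose that $X$ is compact and that $f$ and $y\mapsto G(y)$ are continuous, as in [4, Theorem 5.1]. Then $y\mapsto f(G(y),y)$ is bounded and uniformly continuous in the Hausdorff metric, so it has a concave modulus of continuity. Since $e\in\operatorname{int}K$, the problem belongs to $\mathcal P(\omega)$ for suitable $\omega$, $B$ and $Y$. If $f$ and $G(\cdot)$ are Lipschitz, then $\omega$ can be chosen linear. This includes linear problems with compact $X$, because the nonempty parallel sections of a polyhedron vary in a Lipschitz manner [21].

**Definition 3.1** A *scheme with $d$ objectives* is a continuous map $\Phi\colon B\times Y\to\mathbb R^d$ together with an ordering cone $C\subset\mathbb R^d$. It assigns to each problem the objective $g=\Phi\circ\hat f$. The scheme is called

- *exact* if $\mathcal M(g(X),C)=\Omega$ for every problem in $\mathcal P(\omega)$;
- *stable* if it is exact, $C$ is solid, and $\mathcal M^w(g(X),C)=\Omega^w$ for every problem in $\mathcal P(\omega)$;
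- *interior stable* if it is exact, $C$ is solid, and for every problem in $\mathcal P(\omega)$ the sets $\mathcal M^w(g(X),C)$ and $\Omega^w$ contain the same points $(x,y)$ with $y\in\operatorname{int}\tilde G$.

Thus (3.1) says that the identity with the cone $K\times\{0_n\}$ is exact. The word "stable" is justified by Theorem 5.1.

Every nonempty compact set $Z\subset B\times Y$ defines a problem with $G=Z$, $f(x,y)=x$ and $\tilde G$ the projection of $Z$. We call it *the problem $Z$*. The problem $\{z',z\}\times\{y\}$ shows that every stable scheme satisfies
$$z'<_Kz\ \Longrightarrow\ \Phi(z',y)<_C\Phi(z,y).\tag{3.3}$$
It follows that $\Phi(z',y')<_C\Phi(z,y)$ for some $y'\ne y$, although both points belong to the induced set of the problem $\{(z',y'),(z,y)\}$. So no scheme is stable for all moduli at once, and the dependence on $\omega$ is unavoidable.

## 4 Theoretical results

In this section we determine how many componentwise ordered objectives each property in Definition 3.1 requires. We state the result first, then construct the schemes, and finally prove the lower bounds.

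**Theorem 4.1** *Let $K\subset\mathbb R^m$ be a solid ordering cone and $\omega$ a modulus. If $K$ is polyhedral with $p$ facets, then the least $d$ for which a scheme $(\Phi,\mathbb R^d_+)$ has the indicated property on $\mathcal P(\omega)$ is as follows.*

| | $L_\omega<\infty$ | $L_\omega=\infty$ |
|---|---|---|
| exact | $p+n$ | $p+n+1$ |
| interior stable | $p+n$ | $2p+n$ |
| stable | $p(n+1)$ | $p(n+2)$ |

*If $K$ is not polyhedral, then no scheme $(\Phi,\mathbb R^d_+)$ is exact.*

For $K=\mathbb R^m_+$ we have $p=m$. The upper bound $p+n+1$ is Fülöp's construction. All our schemes will be verified with the following criterion.

**Lemma 4.2** *Let $C$ be solid, and let the scheme $(\Phi,C)$ satisfy, for all $z,z'\in B$ and distinct $y,y'\in Y$,*
$$\Phi(z',y)\le_C\Phi(z,y)\iff z'\le_Kz,\tag{4.1}$$
$$\Phi(z',y')\le_C\Phi(z,y)\ \Longrightarrow\ z'+\omega(\|y-y'\|)e<_Kz.\tag{4.2}$$
*Then it is exact. It is stable if (3.3) holds. It is interior stable if $C=\mathbb R^d_+$ and $\Phi(z,y)=(\Theta(z,y),y)$, where $z'<_Kz$ implies $\Theta(z',y)<\Theta(z,y)$.*

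*Proof* Let $u=(x,y)$ and $u'=(x',y')$ lie in $X$, with $z=f(u)$ and $z'=f(u')$. If $y'=y$, then by (4.1) the point $u'$ dominates $u$ for $g$ exactly if it does so on the lower level. If $y'\ne y$ and $g(u')\le_Cg(u)$, then (3.2) and (4.2) give $x''\in G(y)$ with
$$f(x'',y)\le_Kz'+\omega(\|y-y'\|)e<_Kz.$$
Hence $u\notin\Omega^w$, and in particular $u\notin\Omega$. This proves exactness.

If $y'=y$ and $g(u')<_Cg(u)$, then continuity and (4.1) give $z'+\varepsilon e\le_Kz$ for small $\varepsilon>0$, so again $u\notin\Omega^w$. Therefore $\Omega^w\subset\mathcal M^w(g(X),C)$.

Conversely, let $u\notin\Omega^w$, say $z'=f(x',y)<_Kz$. Under (3.3) the point $u$ is not weakly minimal for $g$. In the last case of the lemma, let $y\in\operatorname{int}\tilde G$ and $y_s=y-s\mathbf 1$. For small $s>0$, condition (3.2) yields $x_s\in G(y_s)$ with $f(x_s,y_s)\le_Kz'+\omega(ns)e$. By (4.1) and continuity,
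$$\Theta(f(x_s,y_s),y_s)\le\Theta(z'+\omega(ns)e,y_s)<\Theta(z,y).$$
Since also $y_s<y$, the point $u$ is not weakly minimal. □

For polyhedral $K$ let $\ell_1,\dots,\ell_p$ be as in Lemma 2.1. Let $v_0,\dots,v_n$ be the vertices of a simplex containing $[-1,1]^n$, so that
$$\max_jv_j^\top y\ge\|y\|\qquad\text{for all }y\in\mathbb R^n.\tag{4.3}$$
In lists of objectives, $i$ runs through $1,\dots,p$ and $j$ through $0,\dots,n$, and the ordering is componentwise unless a cone is named.

We begin with Lipschitz moduli. Part (a) of the next theorem keeps the objectives of (3.1) and only enlarges the cone.

**Theorem 4.3** *Let $L_\omega<L<\infty$.*

(a) *The identity with the cone $K_L=\{(z,v)\in\mathbb R^{m+n}\mid z-L\|v\|e\in K\}$ is a stable scheme.*

(b) *For polyhedral $K$, the $p+n$ objectives $\ell_i(z)-L\mathbf 1^\top y$ and $y$ form an interior stable scheme.*

(c) *For polyhedral $K$, the $p(n+1)$ objectives $\ell_i(z)+Lv_j^\top y$ form a stable scheme.*

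*Proof* The set $K_L$ is a closed pointed convex cone whose interior contains $\operatorname{int}K\times\{0_n\}$. In all three cases (4.1) and the strict monotonicity required in Lemma 4.2 are immediate. Moreover, $\Phi(z',y')\le_C\Phi(z,y)$ implies
$$z'+L\|y-y'\|e\le_Kz.$$
In (a) this is the definition of $K_L$. In (b) it holds because $y'\le y$ and hence $\mathbf 1^\top(y-y')=\|y-y'\|$. In (c) it follows from (4.3). As $\omega(s)<Ls$ for $s>0$, we obtain (4.2). □

For a general modulus a linear margin is too small. We replace each lower level objective by two strictly increasing transforms of it, which never both grow appreciably on the same short interval. From now on $I$ is a nondegenerate compact interval.

**Lemma 4.4** *For every modulus $\omega$ there are strictly increasing Lipschitz functions $a,b\colon I\to\mathbb R$ with*
$$\omega\big(\min\{a(t)-a(t'),\,b(t)-b(t')\}\big)<t-t'\qquad\text{for all }t'<t\text{ in }I.$$

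*Proof* Enumerate the open subintervals $I_1,I_2,\dots$ of $I$ with rational end points. Choose successively compact nowhere dense sets $A_k,B_k\subset I_k$ of positive Lebesgue measure, all pairwise disjoint. The distances
$$\delta_k=\operatorname{dist}(A_1\cup\dots\cup A_k,\ B_1\cup\dots\cup B_k)$$
are positive and tend to zero. Choose $r_k$ strictly decreasing to zero with $\omega(r_k)<\delta_k$. With $|\cdot|$ denoting Lebesgue measure, put
$$a(t)=\sum_{k\ge1}(r_k-r_{k+1})\frac{|A_k\cap(-\infty,t]|}{|I|},$$
and define $b$ in the same way from the sets $B_k$. Both functions are Lipschitz and strictly increasing.

Given $t'<t$, let $k$ be the least index with $\delta_k\le t-t'$. Then $[t',t]$ misses $\bigcup_{l<k}A_l$ or $\bigcup_{l<k}B_l$. So one of the two increments is at most $r_k$, and $\omega(r_k)<\delta_k\le t-t'$. □

For a stable scheme with the optimal number of objectives we need a finer construction. It starts from Fülöp's map, in which $n+1$ components separate the parameters and only the remaining one increases. The components then exchange these roles on smaller and smaller sets.

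**Lemma 4.5** *For every modulus $\omega$ and every nonempty compact set $Q\subset\mathbb R^n$ there is a continuous map $\varphi\colon I\times Q\to\mathbb R^{n+2}$, all of whose components are strictly increasing in the first variable, such that*
$$\varphi(t',y')\le\varphi(t,y),\quad y'\ne y\qquad\Longrightarrow\qquad t-t'>\omega(\|y-y'\|).\tag{4.4}$$

*Proof* Put $D=I\times Q$. A *box* is a product $T\times V$ of a relatively open interval $T\subset I$ and a relatively open set $V\subset Q$. For a map $\varphi$, we call the index $i$ *free* on this box if the other components do not depend on $t$ there and if, for some $c>0$,
$$\max_{r\ne i}\big(\varphi_r(t,y')-\varphi_r(t,y)\big)\ge c\|y-y'\|\qquad(t\in T,\ y,y'\in V).$$
The index $i$ stays free if $\varphi_i$ is changed arbitrarily. It also stays free if a function of $y$ with sufficiently small Lipschitz constant is added to $\varphi$.

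A pair $((t',y'),(t,y))$ is *critical* if $y'\ne y$ and $0\le t-t'\le\omega(\|y-y'\|)$. The map $\varphi$ *separates* it if $\varphi(t',y')\not\le\varphi(t,y)$. A critical pair inside a box with a free index is separated.

Let $\mathcal A$ be the set of continuous maps $D\to\mathbb R^{n+2}$ which are nondecreasing in $t$, separate all critical pairs, and have a free index on some box around each point. By (4.3), the map $(t,v_0^\top y,\dots,v_n^\top y)$ belongs to $\mathcal A$.

*Step 1: Small perturbations.* Fix $\varphi\in\mathcal A$ and a finite cover of $D$ by boxes. The critical pairs not contained in one of these boxes form a compact set, because a limit of critical pairs is either critical or diagonal. Separating a compact set of pairs is an open condition in the uniform norm. Hence a continuous map belongs to $\mathcal A$ if it is nondecreasing in $t$, has a free index on each box of the cover, and is sufficiently close to $\varphi$.

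*Step 2: Raising a free component.* Let $\varphi\in\mathcal A$, let $T\subset I$ be an open interval, and let $H\subset Q$ be compact. Suppose that for every $y\in H$ the index $j$ is free on a box meeting $T\times\{y\}$. Choose finitely many such boxes $T_\nu\times V_\nu$ with $T_\nu\subset T$ and $H\subset\bigcup_\nu V_\nu$.

Take Lipschitz functions $\beta_\nu\ge0$ on $Q$ with compact support in $V_\nu$ and $\sum_\nu\beta_\nu>0$ on $H$. Take continuous nondecreasing functions $\alpha_\nu\colon I\to[0,1]$ which pass from $0$ to $1$ within a compact interval $T'_\nu\subset T_\nu$. We add
$$\varepsilon\sum_\nu\alpha_\nu(t)\beta_\nu(y)$$
to $\varphi_j$. The index $j$ stays free on each $T_\nu\times V_\nu$. Every other point of $D$ lies outside the compact sets $T'_\nu\times\operatorname{supp}\beta_\nu$. It therefore lies in a box on which $\varphi$ has a free index and the added term is a Lipschitz function of $y$ alone.

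Passing to a finite subcover, we see from Step 1 that the new map belongs to $\mathcal A$ for all small $\varepsilon>0$. Its $j$-th component is nonconstant on $T\times\{y\}$ for every $y\in H$. On either side of $T$, the change is a function of $y$ with Lipschitz constant $O(\varepsilon)$.

*Step 3: Making a prescribed index free.* Let $i$ be free for $\varphi\in\mathcal A$ on $T\times V$, with $T$ open. Let $H\subset V$ be compact and $j\ne i$. We first apply Step 2 to the index $i$ and this single box. The function $h=\varphi_i-\varphi_j$ is nondecreasing in $t$ on the box, and there are now $t_1<t_2$ in $T$ and $\gamma>0$ with
$$h(t_2,y)-h(t_1,y)\ge3\gamma\qquad(y\in H).$$
Choose a continuous $\beta\ge0$ with compact support in $V$ and $\beta\ge\gamma$ on $H$. For $0<\varepsilon<\gamma$ choose a continuous nondecreasing staircase $\sigma\colon\mathbb R\to\mathbb R$ with $|\sigma(s)-s|\le\varepsilon$, such that every interval of length $\gamma$ contains an open interval on which $\sigma$ is constant. On $[t_1,t_2]\times V$ put
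$$\theta(t,y)=\min\{h(t,y)-h(t_1,y),\ h(t_2,y)-h(t,y),\ \beta(y)\},$$
$$\tilde h=\operatorname{median}\{h-\theta,\ \sigma\circ h,\ h+\theta\},$$
and replace $\varphi_i$ there by $\varphi_j+\tilde h$.

We have $|\tilde h-h|\le\min\{\varepsilon,\theta\}$, and $\theta$ vanishes for $t\in\{t_1,t_2\}$ and for $y\notin\operatorname{supp}\beta$. Thus the new map is continuous. For fixed $y$, the quantity $\theta$ is a $1$-Lipschitz function of $h$. So all three entries of the median are nondecreasing in $t$, and so is $\tilde h$.

Cover $D$ by $T\times V$ and finitely many boxes with a free index which miss $[t_1,t_2]\times\operatorname{supp}\beta$. This cover does not depend on $\varepsilon$. By Step 1, the new map belongs to $\mathcal A$ for small $\varepsilon$.

For $y\in H$ choose $t\in(t_1,t_2)$ such that $h(t,y)-h(t_1,y)\in[\gamma,2\gamma]$ and $\sigma$ is constant near $h(t,y)$. Then $\theta(t,y)\ge\gamma>\varepsilon$, so $\tilde h=\sigma\circ h$ is constant near $(t,y)$. On a small box around this point the new $i$-th component equals $\varphi_j$ plus a constant. Hence $j$ is free there, and Step 2 now applies to $j$, $T$ and $H$.

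*Step 4: The category argument.* Let $\varphi\in\mathcal A$, an index $j$, and $t'<t$ in $I$ be given. Cover a slice $\{t_0\}\times Q$, where $t'<t_0<t$, by finitely many boxes with a free index. Shrinking their intervals, we obtain such boxes $T_\nu\times V_\nu$ with pairwise disjoint open intervals $T_\nu\subset(t',t)$ and with $\bigcup_\nu V_\nu=Q$. Choose compact sets $H_\nu\subset V_\nu$ covering $Q$.

We treat these boxes one after another, using Step 3 if $j$ is not already free, and then Step 2. The treatment of one box changes the map on each of the others only by a function of $y$ with arbitrarily small Lipschitz constant. It therefore preserves their free indices and the increments already achieved. We obtain maps in $\mathcal A$, arbitrarily close to the given one, which satisfy
$$\varphi_j(t',y)<\varphi_j(t,y)\qquad\text{for all }y\in Q.\tag{4.5}$$

The uniform closure $\overline{\mathcal A}$ is a complete metric space, and (4.5) defines a dense open subset of it. For each $k\in\mathbb N$, the maps separating all critical pairs with $\|y-y'\|\ge1/k$ also form an open subset, which is dense because it contains $\mathcal A$. By Baire's theorem, some $\varphi\in\overline{\mathcal A}$ separates all critical pairs and satisfies (4.5) for all $j$ and all rational $t'<t$. Its components are strictly increasing in $t$.

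Finally, let $\varphi(t',y')\le\varphi(t,y)$ with $y'\ne y$. If $t'\ge t$, then $\varphi(t,y')\le\varphi(t,y)$, although this pair is critical. So $t'<t$, and since the given pair cannot be critical, (4.4) follows. □

With these lemmas we can treat every modulus.

**Theorem 4.6** *Let $K$ be polyhedral, let $I$ contain all sets $\ell_i(B)$, and let $a,b,\varphi$ be as in Lemmas 4.4 and 4.5 with $Q=\overline Y$.*

(a) *The $p+n+1$ objectives $\ell_i(z)$ and $v_j^\top y$ form an exact scheme (Fülöp's scheme).*

(b) *The $2p+n$ objectives $a(\ell_i(z))-\mathbf 1^\top y$, $\ b(\ell_i(z))-\mathbf 1^\top y$ and $y$ form an interior stable scheme.*

(c) *The $p(n+2)$ components of the maps $\varphi(\ell_i(z),y)$ form a stable scheme.*

(d) *The $2p+n$ objectives $a(\ell_i(z))$, $b(\ell_i(z))$ and $y$ form a stable scheme with the polyhedral cone $\{(w,v)\in\mathbb R^{2p}\times\mathbb R^n\mid w\ge\|v\|\mathbf 1\}$.*

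*Proof* In each case (4.1) is immediate, as is the strict monotonicity needed in (b)–(d). We check (4.2). In (a) its premise never holds, by (4.3). In (c) it follows from (4.4). In (b) and (d) the premise gives, with $t=\ell_i(z)$ and $t'=\ell_i(z')$,
$$0<\|y-y'\|\le\min\{a(t)-a(t'),\,b(t)-b(t')\}.$$
Hence $t'<t$, and Lemma 4.4 yields $\omega(\|y-y'\|)<\ell_i(z-z')$ for every $i$. Lemma 4.2 completes the proof. □

We turn to the lower bounds. The first step is a partial converse of Lemma 4.2.

**Lemma 4.7** *Let $(\Phi,C)$ be exact. Then $z'\le_Kz$ implies $\Phi(z',y)\le_C\Phi(z,y)$. Moreover, there is a product $U=B_0\times Y_0\subset B\times Y$ of open balls on which*
$$\Phi(z',y')\le_C\Phi(z,y)\ \Longrightarrow\ z'+\omega(\|y-y'\|)e\le_Kz.\tag{4.6}$$

*Proof* Let $z'\le_Kz$ and $z'\ne z$. Exactness for the problem $\{z',z\}\times\{y\}$ shows that $\Phi(z',y)\le_C\Phi(z,y)$ and that these values differ.

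Choose $U$ so small that $z+\omega(\|y-y'\|)e\in B$ for all $z\in B_0$ and $y,y'\in Y_0$. Assume the premise of (4.6). Replacing $z'$ by $z'-\varepsilon e$ and letting $\varepsilon\downarrow0$ at the end, we may assume that the two values of $\Phi$ differ. With $w=\omega(\|y-y'\|)$, the problem
$$Z=\{(z,y),\ (z'+we,y),\ (z',y'),\ (z+we,y')\}$$
satisfies (3.2). The point $(z,y)$ is dominated for $\Phi$, so it is not in the induced set. This forces $z'+we\le_Kz$. □

**Lemma 4.8** *Let $U\subset\mathbb R^{m+n}$ be open and nonempty, and let the continuous map $\Phi\colon U\to\mathbb R^d$ satisfy (4.6) for an ordering cone $C$. Then $\Phi$ is injective and $d\ge m+n$. If $C$ is solid and $L_\omega=\infty$, then $d\ge m+n+1$.*

*Proof* If two points have the same image, then (4.6) applies in both directions and shows that they coincide. Invariance of domain gives $d\ge m+n$.

Let $d=m+n$ and let $C$ be solid. The image of $\Phi$ contains an open ball $W$ with center $w^0$, and $\Phi^{-1}=(z(\cdot),y(\cdot))$ is continuous and open on $W$. Hence there is $w^1\in W\cap(w^0+\operatorname{int}C)$ with $y(w^1)\ne y(w^0)$.

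Given $\delta>0$, divide the segment from $w^0$ to $w^1$ so finely that the increments of $y(\cdot)$ have norms $s_\nu\le\delta$. Let $\ell$ be linear and nonnegative on $K$ with $\ell(e)=1$. Summing (4.6) along the segment, we get
$$\ell\big(z(w^1)-z(w^0)\big)\ge\sum_\nu\omega(s_\nu)\ge\frac{\omega(\delta)}{\delta}\,\|y(w^1)-y(w^0)\|.$$
The left side does not depend on $\delta$, so $L_\omega<\infty$. □

Together with Theorem 4.3(a), these lemmas show precisely when the cone in (3.1) can be made solid without adding objectives.

**Corollary 4.9** *Every exact scheme has at least $m+n$ objectives. An exact scheme with $m+n$ objectives and a solid cone exists if and only if $L_\omega<\infty$, and it can then be chosen stable.*

For the componentwise ordering we apply Lemma 4.8 to each facet of $K$ separately.

*Proof of Theorem 4.1* The upper bounds are contained in Theorems 4.3 and 4.6. Let $(\Phi,\mathbb R^d_+)$ be exact. Take $U$ from Lemma 4.7 and $p,\ell_i,k_i$ from Lemma 2.1. Put $N=n+1$ if $L_\omega<\infty$, and $N=n+2$ otherwise.

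*Step 1: Sorting the components.* Call $\Phi_r$ *$i$-flat* on an open set if it is constant on every segment in that set with direction $(k_i,0)$. We go through the finitely many pairs $(r,i)$. Whenever $\Phi_r$ is $i$-flat on a nonempty open subset of $U$, we replace $U$ by a product of open balls inside that subset. In the end each $\Phi_r$ is $i$-flat either on $U$ or on no nonempty open subset of $U$.

Let $R_i$ be the set of indices $r$ for which $\Phi_r$ is $i$-flat on $U$. Let $R_0$ be the set of those for which $\Phi_r$ depends only on $y$ on $U$. Clearly $R_0\subset R_i$.

If $r\in R_i\cap R_j$ with $i\ne j$, then $\Phi_r(z\pm\varepsilon(k_i+k_j),y)=\Phi_r(z,y)$ for small $\varepsilon>0$. Since $k_i+k_j\in\operatorname{int}K$ and $\Phi_r$ is monotone in $z$, it is locally constant in $z$. Thus $R_i\cap R_j=R_0$, and
$$d\ge|R_1|+\sum_{i=2}^p|R_i\setminus R_0|.\tag{4.7}$$

*Step 2: Exact schemes.* Fix $i$. For $r\notin R_i$, consider the points $(z,y)\in U$ for which there is $s>0$ with $(z-sk_i,y)\in U$ and $\Phi_r(z-sk_i,y)<\Phi_r(z,y)$. They form an open set, which is dense in $U$ by Step 1 and monotonicity.

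Choose $(z^0,y^0)\in U$ in all these sets. Let $s$ be the largest of the corresponding numbers, or $s=0$ if there is no $r\notin R_i$. By monotonicity and continuity,
$$\Phi_r(z^0-sk_i+t'e,y')<\Phi_r(z^0+te,y)\qquad(r\notin R_i)$$
for all $(t,y)$ and $(t',y')$ in a small open neighborhood of $(0,y^0)$. On this neighborhood define
$$\psi(t,y)=\big(\Phi_r(z^0+te,y)\big)_{r\in R_i}.$$
If $\psi(t',y')\le\psi(t,y)$, then $i$-flatness gives $\Phi(z^0-sk_i+t'e,y')\le\Phi(z^0+te,y)$. Applying $\ell_i$ to the conclusion of (4.6), we find
$$\psi(t',y')\le\psi(t,y)\ \Longrightarrow\ t'+\omega(\|y-y'\|)\le t.\tag{4.8}$$
Lemma 4.8, with $m=1$ and $K=\mathbb R_+$, shows that $\psi$ is injective and that $|R_i|\ge N$. Injectivity in $t$ gives $R_i\ne R_0$.

Now (4.7) yields $d\ge N+p-1$. This proves the first row of the table and the first entry of the second row. For nonpolyhedral $K$ the inequality would hold for every $p$, which is impossible.

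*Step 3: Stable schemes.* By (3.3) we have $R_0=\emptyset$. Hence (4.7) gives $d\ge pN$.

*Step 4: Interior stable schemes with $L_\omega=\infty$.* It suffices to show that $|R_i\setminus R_0|\ge2$ for every $i$, since then $d\ge n+2+2(p-1)=2p+n$.

Suppose that $|R_i\setminus R_0|=1$. Then $R_0\ne\emptyset$, and $\psi(t,y)=(\Lambda(y),\phi(t,y))$ with a scalar function $\phi$ that is strictly increasing in $t$. On a small closed ball around $y^0$, the equation $\phi(\tau(y),y)=\phi(0,y^0)$ defines a continuous function $\tau$. By (4.8),
$$\Lambda(y')\le\Lambda(y)\ \Longrightarrow\ \tau(y)-\tau(y')\ge\omega(\|y-y'\|).$$
For large $L$, the function $\tau(y)+L\|y-y^0\|$ attains its minimum over the ball at an interior point $\bar y$. Hence $\tau(\bar y)-\tau(y')\le L\|y'-\bar y\|$ on the ball. Because $L_\omega=\infty$, there is a smaller closed ball $V$ around $\bar y$ in which no $y'\ne\bar y$ satisfies $\Lambda(y')\le\Lambda(\bar y)$.

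For small $\varepsilon>0$ the problem $\{z^0,z^0+\varepsilon e\}\times V\subset U$ belongs to $\mathcal P(\omega)$. The point $(z^0+\varepsilon e,\bar y)$ is weakly minimal for $\Phi$, since the components of $\Lambda$ cannot all be decreased. It does not belong to $\Omega^w$, and $\bar y\in\operatorname{int}V$. This contradicts interior stability. □

All problems used for the lower bounds have the same objective $f(x,y)=x$. The bounds therefore persist if the new objectives may also depend continuously on $x$ or on derivatives of $f$. They do not concern objectives tailored to one particular feasible set.

## 5 Numerical methods

In this section we show that a stable scheme allows the induced set and the solutions of the bilevel problem to be approximated from arbitrary samples of $X$. Consider a problem in $\mathcal P(\omega)$ and a scheme with a solid cone $C$. Fix $c\in\operatorname{int}C$, and let $F$ be continuous on $X$ and $K^2$ be solid.

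**Algorithm 1**

*Step 1:* Choose $h>0$ and a finite set $A\subset X$ such that every point of $X$ is within distance $h$ of $A$. Choose $\varepsilon>0$ with $g(u)\le_Cg(u')+\varepsilon c$ for all $u,u'\in X$ at distance at most $h$.

*Step 2:* Let $\Omega_h$ be the set of all $u\in A$ for which no $u'\in A$ satisfies $g(u')+\varepsilon c<_Cg(u)$.

*Step 3:* Return $S_h=\mathcal M(F(\Omega_h),K^2)$.

Since $g$ is uniformly continuous, $\varepsilon$ can be chosen to tend to zero with $h$. The next proof uses standard stability arguments (compare [19, Chap. 4]). Sets converge in the Hausdorff metric.

**Theorem 5.1** *Run Algorithm 1 along a sequence with $h\to0$ and $\varepsilon\to0$.*

(a) *The sets $\Omega_h$ converge to $\mathcal M^w(g(X),C)$. For a stable scheme they thus converge to $\Omega^w$.*

(b) *Let the scheme be stable, let $\Omega^w=\Omega$, and let the solution set $S=\mathcal M(F(\Omega),K^2)$ equal $\mathcal M^w(F(\Omega),K^2)$. Then every cluster point of points $u_h\in S_h$ belongs to $S$, and $F(S_h)\to F(S)$. If $F$ is injective on $\Omega$, then $S_h\to S$.*

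*Proof* (a) Let $\bar u$ be weakly minimal for $g$, and let $u\in A$ be within distance $h$ of it. An inequality $g(u')+\varepsilon c<_Cg(u)$ would give $g(u')<_Cg(\bar u)$. Hence $u\in\Omega_h$.

Conversely, let $u_h\in\Omega_h$ converge to $u$ along a subsequence. If $g(u')<_Cg(u)$ for some $u'\in X$, then sample points tending to $u'$ would eventually eliminate $u_h$ in Step 2. So $u$ is weakly minimal. Compactness of $X$ gives the assertion.

(b) By (a) we have $\Omega_h\to\Omega$. The last argument, applied to $F$ and $\Omega_h$, shows that cluster points of $S_h$ lie in $\mathcal M^w(F(\Omega),K^2)=S$.

Given $\bar u\in S$, choose $u_h\in\Omega_h$ tending to $\bar u$. As $\Omega_h$ is finite, there is $u'_h\in S_h$ with $F(u'_h)\le_{K^2}F(u_h)$. Every cluster point $u'$ of these points lies in $\Omega$ and satisfies $F(u')\le_{K^2}F(\bar u)$, hence $F(u')=F(\bar u)$. Therefore $F(u'_h)\to F(\bar u)$, and $u'_h\to\bar u$ if $F$ is injective on $\Omega$. Compactness completes the proof. □

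For Fülöp's scheme the limit in (a) is all of $X$. Part (b) gives, for this sampling method, the convergence that [4, Theorem 5.1] gives for the method of that paper. It needs no derivatives, no second order conditions and no injectivity of $f$, and the dimensions are arbitrary. We make no claim about its computational cost.

## 6 Examples

In this section we apply the results to a problem from the literature and to a problem without Lipschitz dependence. In both, $K=\mathbb R^2_+$, $e=(1,1)$ and $n=1$.

### 6.1 A Lipschitz problem

The test problem of [4, Sect. 6.1] has $\tilde G=[0,10]$,
$$G(y)=\{x\in\mathbb R^2\mid x_1^2\le x_2,\ 5x_1^2+x_2\le10,\ x_2\le5-y/6,\ x_1\ge0\},$$
and
$$f_1=\frac{(x_1-2)^2+(x_2-1)^2}{4}+\frac{x_2y+(5-y)^2}{16}+\sin\frac{x_2}{10},\qquad f_2=\frac{x_1^2+(x_2-6)^4-2x_1y-(5-y)^2}{80}.$$
The sets $G(y)$ are convex, contain the origin and decrease with $y$. For $y>y'$, multiplication by $(5-y/6)/(5-y'/6)$ maps $G(y')$ into $G(y)$ and changes each coordinate by at most $(y-y')/6$. On $[0,2]\times[0,5]\times[0,10]\supset X$ we have $\|\nabla_xf_i\|_1\le12$ and $|\partial_yf_i|\le1$. Hence (3.2) holds with $\omega(s)=3s$.

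By Theorem 4.3, the induced set is the set of componentwise minimal points of
$$(f_1-4y,\ f_2-4y,\ y)$$
on $X$. The four objectives $f_1\pm4y$, $f_2\pm4y$ reproduce both $\Omega$ and $\Omega^w$.

### 6.2 A Hölder problem

Let $f(x,y)=x$, $G(y)=\{x\in\mathbb R^2\mid x_1^2+x_2^2\le1-y\}$ and $\tilde G=[0,1]$. Here (3.2) holds with $\omega(s)=\sqrt s$. The point $(0_2,1)$ belongs to $\Omega$. For every $L$, however, it is dominated under the objectives of Theorem 4.3(b) by $(-\sqrt{s/2}\,e,\,1-s)$ with small $s>0$. Theorem 4.6 still applies. It gives an interior stable description with five objectives and a stable one with six, both in the componentwise ordering.

## 7 Conclusion and outlook

For compact problems with a known modulus of continuity and a solid polyhedral cone on the lower level, we have described the induced set in the componentwise ordering in a way that also preserves weak minimality. We have determined the least number of objectives of every such scheme. It depends on the modulus only through whether the modulus is Lipschitz.

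Two questions on general solid cones $C$ remain open for $L_\omega=\infty$. For polyhedral $K$ we know only that the least dimension of a stable scheme lies between $m+n+1$ and $2p+n$. For nonpolyhedral $K$ we have not decided whether a stable scheme exists for every modulus. It would also be useful to replace the category argument in Lemma 4.5 by a closed formula.
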